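# Inertial Quadratic Majorization Minimization without the Kurdyka–Łojasiewicz Property: A Sharp Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic Majorization Minimization with Extrapolation (QMME) is known to generate a convergent sequence of finite length under three hypotheses: a Kurdyka–Łojasiewicz (KL) objective, a bounded optimal set, and extrapolation coefficients $\beta_k$ bounded away from one. We remove the first two and determine how far the third can be relaxed. For every convex objective with a minimizer, the iterates converge whenever $\liminf_k\sqrt k\,(1-\beta_k)>0$. The coefficients may otherwise be arbitrary in $[0,1]$. The condition is exact: under every nondecreasing upper bound on $\beta_k$ that violates it, convergence can fail in dimension one. We also prove finite length when $(1-\beta_k)^{-1}=O(k^{2/5})$, and for every restart rule whose momentum counter is $O(k^r)$ with $r<1/2$.

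**Keywords:** Quadratic Majorization, Momentum Extrapolation, Restart, Finite Length, Self-Contracted Curves

## 1 Introduction

We consider the minimization of a convex differentiable function $f:\mathbb R^n\to\mathbb R$ for which a fixed positive definite matrix $H$ satisfies

$$f(y)\le f(x)+\nabla f(x)^\top(y-x)+\tfrac12\|y-x\|_H^2\qquad\text{for all }x,y. \tag{1}$$

The QMME iteration of Heng and Wang (2025) starts from $x^0,x^1$ and minimizes this majorant at an extrapolated point:

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=y^k-H^{-1}\nabla f(y^k). \tag{2}$$

Their global convergence theorem concerns a restarted choice of $\beta_k$ with $\sup_k\beta_k<1$. If $f$ is a KL function with a bounded optimal set, it states that $x^k$ converges and $\sum_k\|x^k-x^{k-1}\|_H<\infty$. Without these assumptions on $f$, they prove convergence for $\limsup_k\beta_k<1/3$, and they call for a theory that needs less than KL.

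Adaptive rules produce irregular coefficients, so a natural guarantee is one that uses only an upper bound on $\beta_k$. We find the exact bound. It is conveniently expressed through

$$\tau_k=\frac1{1-\beta_k}\in[1,\infty].$$

### 1.1 Contributions

We assume only convexity, (1), and the existence of a minimizer.

- **Convergence.** If $\tau_k=O(\sqrt k)$, with any constant, then $x^k$ converges to a minimizer (Theorem 4).
- **Finite length.** The sum $\sum_k\|x^k-x^{k-1}\|_H$ is finite if $\tau_k=O(k^{2/5})$. It is also finite if $\tau_k=O(k^r)$ for some $r<1/2$ and $\tau_{k+1}-\tau_k$ is bounded above (Theorem 5). The second case allows arbitrary restarts and contains the global convergence theorem of Heng and Wang.
- **Sharpness.** Under any nondecreasing upper bound on $\tau_k$ that is not $O(\sqrt k)$, convergence can fail. This happens even for a KL function with a bounded optimal set, and with $\tau_{k+1}-\tau_k\le1$ (Theorem 7).

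### 1.2 Related Works

**Bounded extrapolation.** The analysis of Heng and Wang builds on Wen, Chen and Pong (2018). For convergence alone, KL is already known to be unnecessary when $\sup_k\beta_k<1$. This is Corollary 1 of Johnstone and Moulin (2017), which extends Alvarez and Attouch (2001). To our knowledge, it is the best earlier convergence result that uses only an upper bound on $\beta_k$. It does not give finite length.

**Extrapolation tending to one.** Chambolle and Dossal (2015) proved convergence of the iterates for variants of FISTA. Attouch and Cabot (2018) treated general coefficients through the weights $t_k$ that we use below. Jang and Ryu (2025) and Boţ, Fadili and Nguyen (2025) settled Nesterov's original rule. In continuous time, Morteza (2026) showed that convergence can fail below the critical damping, and Ryu (2026) showed that the length can be infinite at it.

These convergence theorems allow $\tau_k$ to grow linearly. In exchange, they require a regularity condition of the type $t_{k+1}^2-t_k^2\le t_{k+1}$. Our results neither contain them nor follow from them, and Theorem 7 shows that some regularity is unavoidable beyond the square-root scale.

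**Convex geometry.** Smooth convex functions need not be KL (Bolte et al., 2010). Their gradient curves still have finite length, by the mean-width method of Manselli and Pucci (1991) and Daniilidis et al. (2015). Böhm and Daniilidis (2022) applied this to proximal gradient methods without extrapolation. Our Lemma 10 adapts the argument for $\lambda$-curves of Daniilidis, Deville and Durand-Cartagena (2019). The use of centroids and volumes in Proposition 3 is borrowed from cutting-plane methods and nested convex body chasing (Argue et al., 2019).

### 1.3 Notation and Organization

We write $\|x\|_H=\sqrt{x^\top Hx}$, $d_k=x^k-x^{k-1}$ and $\mathcal X=\operatorname{argmin}f$. The closed Euclidean ball is $\mathbb B(x,R)$. The letter $C$ denotes constants that may depend on $n$ and on the run under study, but not on running indices or auxiliary parameters.

Section 2 contains the convergence analysis, Section 3 proves sharpness, and Section 4 concludes. The finite-length proof and a composite extension are in the appendices.

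## 2 Algorithm and Convergence Analysis

Our results apply to (2) with any $\beta_k\in[0,1]$, which may depend on the iterates. The motivating instance is the following.

> **Algorithm 1 (QMME with a general restart rule).** Choose $x^1=x^0$ and set $l_1=1$. For $k=1,2,\dots$, perform (2) with $\beta_k=l_k/(l_k+2)$. Then set either $l_{k+1}=l_k+1$ or $l_{k+1}=1$, according to any rule.

Heng and Wang reset the counter when $f$ increases or when the counter reaches a fixed cap $P$.

**Assumption 1.** The function $f$ is convex and differentiable, it satisfies (1), and $\mathcal X\neq\emptyset$.

After the substitution $x\mapsto H^{1/2}x$ and the subtraction of a constant, we may take $H=I$ and $\min f=0$ in all proofs. Suppose $\tau_k=O(k^r)$ with $0<r\le1/2$. By discarding finitely many iterations and renumbering, we may assume that $x^1$ was itself produced by (2), and that for some $c\in(0,1]$,

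$$1-\beta_k\ge c\,k^{-r}\qquad(k\ge1). \tag{3}$$

Set $g_k=y^{k-1}-x^k$, so that $g_{k+1}=\beta_kd_k-d_{k+1}$. The first lemma uses the classical description of a gradient step as a proximal step (Moreau, 1965).

**Lemma 1.** *There is a proper closed convex function $\varphi\ge f$, vanishing exactly on $\mathcal X$, such that $g_k\in\partial\varphi(x^k)$ for all $k\ge1$. The energy $W_k=\varphi(x^k)+\frac12\|d_k\|^2$ satisfies*

$$W_k-W_{k+1}\ge\tfrac12(1-\beta_k)\|d_k\|^2+\tfrac12\|g_{k+1}\|^2. \tag{4}$$

**Proof.** Let $\varphi=\sup_wA_w$, where

$$A_w(x)=f(w)+\langle\nabla f(w),x-w\rangle+\tfrac12\|\nabla f(w)\|^2 .$$

Taking $w=x$ gives $\varphi\ge f$. Convexity and (1) imply the standard inequality (Nesterov, 2004, Theorem 2.1.5)

$$f(y)\ge f(w)+\langle\nabla f(w),y-w\rangle+\tfrac12\|\nabla f(y)-\nabla f(w)\|^2 .$$

With $y^+=y-\nabla f(y)$, it reads $A_w(y^+)\le A_y(y^+)$. Hence $\varphi(y^+)=A_y(y^+)$ and $\nabla f(y)\in\partial\varphi(y^+)$. For $y\in\mathcal X$ this gives $\varphi(y)=0$. Finally,

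$$\varphi(x^{k+1})-\varphi(x^k)\le\langle g_{k+1},d_{k+1}\rangle=\tfrac12\beta_k^2\|d_k\|^2-\tfrac12\|d_{k+1}\|^2-\tfrac12\|g_{k+1}\|^2,$$

which implies (4). ∎

Define $t_k=1+\beta_k+\beta_k\beta_{k+1}+\cdots$, so that $t_k=1+\beta_kt_{k+1}$. Put

$$u_k=x^k+(t_k-1)d_k,\qquad \Gamma_k(z)=\langle g_k,x^k-z\rangle+\|d_k\|^2 .$$

The subgradient inequality gives

$$\Gamma_k(z)\ge\varphi(x^k)-\varphi(z)+\|d_k\|^2\ge W_k-\varphi(z). \tag{5}$$

For $1\le a\le b$, summation by parts gives two expressions for the same quantity:

$$\mathcal E(a,b):=\sum_{k=a}^{b-1}k^{2r}(W_k-W_{k+1})+b^{2r}W_b=a^{2r}W_a+\sum_{k=a+1}^b\big(k^{2r}-(k-1)^{2r}\big)W_k .$$

**Lemma 2.** *We have $t_k\le Ck^r$ and $\|u_k-x^k\|^2\le Ck^{2r}W_k$. For all $z\in\mathbb R^n$ and $1\le a\le b$,*

$$\tfrac12\|u_b-z\|^2+\sum_{k=a+1}^bt_k\Gamma_k(z)\le\tfrac12\|u_a-z\|^2+C\,\mathcal E(a,b). \tag{6}$$

**Proof.** For large $k$, (3) gives $\beta_k(k+1)^r\le k^r-c/2$. Backward induction then bounds every partial sum of the series $t_k$ by $2k^r/c$. The first two claims follow.

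Let $V_k=\frac12\|u_k-z\|^2-\frac12\|u_k-x^k\|^2$, that is,

$$V_k=\tfrac12\|x^k-z\|^2+(t_k-1)\langle d_k,x^k-z\rangle .$$

Substituting $x^k=x^{k+1}-d_{k+1}$ and $(t_k-1)d_k=t_{k+1}(d_{k+1}+g_{k+1})$ yields

$$V_k-V_{k+1}=t_{k+1}\langle g_{k+1},x^{k+1}-z\rangle+\tfrac12\|d_{k+1}\|^2-(t_k-1)\langle d_k,d_{k+1}\rangle .$$

Since $t_k-1\le\min\{t_k,t_{k+1}\}$, the last term is at most $\frac12t_k\|d_k\|^2+\frac12t_{k+1}\|d_{k+1}\|^2$ in absolute value. Sum over $a\le k<b$. By (3) and (4), both $\sum_{k=a}^bt_k\|d_k\|^2$ and $\|u_b-x^b\|^2$ are at most $C\mathcal E(a,b)$. This proves (6). ∎

For $r=1/2$, (6) bounds $\sum_k W_k$ by a constant plus a multiple of itself. That multiple is large when $c$ is small, so the estimate does not close. The next proposition closes it by applying (6) at central points of sublevel sets. We use the theorem of Grünbaum (1960): *a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.*

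**Proposition 3.** *If (3) holds with $r=1/2$, then $\sum_kW_k<\infty$.*

**Proof.** Let $T_N=\sum_{k\le N}W_k$, and suppose that $T_N\to\infty$. Then every $W_k$ is positive. We will show that $T_N=o(T_N)$.

Fix $x^*\in\mathcal X$ and a large $N$. We have $\mathcal E(a,b)\le T_N$ for $b\le N$. By (5) and (6) with $z=x^*$, we can choose $R=C\sqrt{T_N}\ge\sqrt{T_N}$ such that

$$x^k,u_k\in\mathbb B(x^*,R)\quad(k\le N),\qquad\sum_{k\le N}t_kW_k\le R^2. \tag{7}$$

*Step 1: regular indices.* For $j\in\mathbb Z$, define

$$I_j=\{k\le N:2^{-j-1}<W_k\le2^{-j}\},\qquad K_j=\{z\in\mathbb B(x^*,R):\varphi(z)\le2^{-j}\}.$$

The blocks $I_j$ are consecutive intervals of integers, some possibly empty. The sets $K_j$ are nested, compact and convex, and $x^k\in K_j$ for $k\in I_j$.

Call $k$ *regular* if it is not the first index of its block and $\|d_k\|^2<W_k$. The first indices contribute at most $4W_1$ to $T_N$. By (3), (4) and summation by parts, the other irregular indices contribute at most

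$$\sum_{k\le N}\|d_k\|^2\le C\sum_{k\le N}W_k/\sqrt k=o(T_N).$$

If $k\in I_j$ is regular, then $\varphi(x^k)>W_k/2$, whereas $\varphi<W_k/4$ on $K_{j+3}\cup\mathcal X$. Therefore $g_k\ne0$, and with $\delta_k=W_k/(8\|g_k\|)$,

$$\langle g_k,x^k-z\rangle\ge W_k/8=\|g_k\|\,\delta_k\qquad(z\in K_{j+3}\cup\mathcal X). \tag{8}$$

In particular $\delta_k\le\operatorname{dist}(x^k,\mathcal X)\le\lambda R$, where

$$\lambda=\lambda(R)=\sup\{\operatorname{dist}(x,\mathcal X)/R:\ x\in\mathbb B(x^*,R),\ \varphi(x)\le W_1\}\le1 .$$

We claim that $\lambda(R)\to0$ as $R\to\infty$. Take $R_i\to\infty$ and $x_i\in\mathbb B(x^*,R_i)$ with $\varphi(x_i)\le W_1$. Pass to a subsequence with $(x_i-x^*)/R_i\to w$. Convexity and closedness give $\varphi(x^*+sw)=0$ for all $s\ge0$. Hence $\operatorname{dist}(x_i,\mathcal X)\le\|x_i-x^*-R_iw\|=o(R_i)$, as claimed.

*Step 2: one scale.* Fix $0<\rho\le R/2$, and let $\mathcal A_\rho$ be the set of regular $k$ with $\rho<\delta_k\le2\rho$. We have $W_k=64\delta_k^2\|g_k\|^2/W_k$. By (4), the sum of $\|g_k\|^2$ over the regular indices of $I_j$ is at most $2^{-j}$. Thus

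$$\sum_{k\in\mathcal A_\rho\cap I_j}W_k\le512\rho^2\qquad\text{for every }j. \tag{9}$$

Let $Q_j=K_j+\mathbb B(0,\rho/2)$. The numbers $\log\operatorname{vol}Q_j$ are nonincreasing in $j$ and lie in an interval of length at most $\ell:=1+n\log(1+2R/\rho)$. Group the nonempty blocks by the integer part of $\log\operatorname{vol}Q_j$. There are at most $\ell+1$ groups, and each covers an interval of indices $k$.

In a given group, let $j^*$ be the largest block index and $\bar w$ the centroid of $Q_{j^*}$. Choose $z\in K_{j^*}$ with $\|z-\bar w\|\le\rho/2$, and set $z_k=z$ for every $k$ in the group. Since $\varphi(z_k)<2W_k$, (5) gives $\Gamma_k(z_k)+W_k\ge0$. Apply (6) on each group, and use (7) and $t_k\ge1$, to obtain

$$\sum_{k=2}^N\big(\Gamma_k(z_k)+W_k\big)\le C\ell R^2. \tag{10}$$

*Step 3: a dichotomy.* Let $\Lambda\ge1$. Call $k\in\mathcal A_\rho$ *far* if $\langle g_k,x^k-z_k\rangle>\Lambda\|g_k\|\delta_k$, and *near* otherwise. A far index has $\Gamma_k(z_k)\ge\Lambda W_k/8$. By (10), the far indices contribute at most $C\ell R^2/\Lambda$ to $T_N$.

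Let $k\in I_j$ be near, and put $\nu=g_k/\|g_k\|$. By Grünbaum's theorem, the set $Q^+=\{w\in Q_j:\langle\nu,w-\bar w\rangle\ge0\}$ satisfies

$$\operatorname{vol}Q^+\ge e^{-1}\operatorname{vol}Q_{j^*}\ge e^{-2}\operatorname{vol}Q_j .$$

On $Q^+$ we have $\langle\nu,x^k-w\rangle\le\Lambda\delta_k+\rho/2\le\frac32\Lambda\delta_k$. Shrink $Q^+$ toward $x^k$ by the factor $1/(4\Lambda)$. The image lies in $Q_j$, and its points satisfy $\langle\nu,x^k-w\rangle\le\frac38\delta_k$. By (8), the points of $Q_{j+3}$ satisfy $\langle\nu,x^k-w\rangle\ge\delta_k/2$. So the image misses $Q_{j+3}$, and

$$\log\operatorname{vol}Q_j-\log\operatorname{vol}Q_{j+3}\ge e^{-2}(4\Lambda)^{-n}.$$

At most $C\ell\Lambda^n$ blocks can therefore contain a near index. By (9), the near indices contribute at most $C\ell\Lambda^n\rho^2$.

*Step 4: summing the scales.* Choose $\Lambda=(R/\rho)^{2/(n+1)}$. Since $\ell\le C(R/\rho)^{1/(n+1)}$,

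$$\sum_{k\in\mathcal A_\rho}W_k\le C\ell R^2(\rho/R)^{2/(n+1)}\le CR^2(\rho/R)^{1/(n+1)} .$$

Sum over $\rho=2^{-i}\lambda R$ for $i\ge1$. The regular indices contribute at most $C\lambda^{1/(n+1)}R^2=o(T_N)$. Together with Step 1, this is the desired contradiction. ∎

**Theorem 4.** *Under Assumption 1, let $\beta_k\in[0,1]$ satisfy $\liminf_k\sqrt k\,(1-\beta_k)>0$. Then for every sequence generated by (2):*

*(i) $\sum_k(f(x^k)-\min f)<\infty$ and $f(x^k)-\min f=o(1/k)$. Both $\|\nabla f(x^k)\|$ and $\|d_k\|_H$ are $o(k^{-1/2})$.*

*(ii) $x^k$ converges to a point of $\mathcal X$.*

**Proof.** The sequence $W_k$ is nonincreasing and summable, so $kW_k\to0$. Part (i) follows from $f\le\varphi$ and $\|\nabla f\|^2\le2f$.

We also have $u_k-x^k\to0$, and $\sup_b\mathcal E(a,b)\to0$ as $a\to\infty$. For $z\in\mathcal X$, (5) and (6) give

$$\|u_b-z\|^2\le\|u_a-z\|^2+C\,\mathcal E(a,b)\qquad(a\le b).$$

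Thus $x^k$ is bounded and has a cluster point $\bar x$. It lies in $\mathcal X$ because $\varphi$ is closed. Take $z=\bar x$ and let $a\to\infty$ along a subsequence with $u_a\to\bar x$. This gives $u_b\to\bar x$, and hence $x^b\to\bar x$. ∎

Part (i) also shows that the gradient of the potential $f(x)+\frac12\|x-y\|_H^2$ tends to zero at $(x^k,x^{k-1})$, which is the first assertion of Heng and Wang's theorem. We now turn to their finite-length assertion.

**Theorem 5.** *Under Assumption 1, suppose that one of the following holds:*

*(a) $\tau_k=O(k^{2/5})$;*

*(b) $\tau_k=O(k^r)$ for some $r<1/2$, and $\tau_{k+1}-\tau_k\le B$ for some $B\ge0$ and all large $k$.*

*Then every sequence generated by (2) satisfies $\sum_k\|x^k-x^{k-1}\|_H<\infty$.*

**Proof.** See Appendix A. ∎

**Corollary 6.** *Under Assumption 1, Algorithm 1 converges to a minimizer for every restart rule with $l_k=O(\sqrt k)$. Its path has finite length if $l_k=O(k^r)$ for some $r<1/2$.*

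**Proof.** Here $\tau_k=(l_k+2)/2$, so $\tau_{k+1}-\tau_k\le1/2$. Apply Theorems 4 and 5(b). ∎

**Remark.** A fixed cap $P$ is a special case of Corollary 6. The corollary also covers kernel learning problems whose optimal set is unbounded, such as those with a singular sketched kernel matrix.

## 3 Sharpness of the Square-Root Threshold

The obstruction is as follows. After $k$ plain gradient steps, a residual energy of order nearly $1/k$ may remain. Extrapolation converts it into a speed of order nearly $k^{-1/2}$. Sustained for much longer than $\sqrt k$ steps, this speed carries the iterate across the optimal set.

**Theorem 7.** *Let $\bar\beta_k\in[0,1]$ be nondecreasing with $\liminf_k\sqrt k\,(1-\bar\beta_k)=0$. There exist a convex KL function $f:\mathbb R\to\mathbb R$ satisfying (1) with $H=1$ and $\mathcal X=[-1,1]$, coefficients $\beta_k\in[0,\bar\beta_k]$ with $\tau_{k+1}-\tau_k\le1$, and a starting point $x^0=x^1$, such that both $1$ and $-1$ are cluster points of (2).*

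**Proof.** Put $\delta_j=4^{-j}$ for $j\ge1$. Choose integers $2\le k_1<k_2<\cdots$ successively so that, with

$$\alpha_j=\frac{\delta_j}{4k_j},\qquad N_j=\big\lceil e^{96/\delta_j}\sqrt{k_j}\,\big\rceil,$$

we have

$$(N_j+1)(1-\bar\beta_{k_j})\le1,\qquad k_{j+1}>k_j+N_j,\qquad N_j^2\alpha_{j+1}\le\delta_j/32. \tag{11}$$

The hypothesis on $\bar\beta_k$ makes this possible.

Let $h$ be the continuous function that equals $0$ on $(-\infty,0]$, equals $\alpha_j$ on $[\delta_j/2,\delta_j]$, is affine on $[\delta_{j+1},\delta_j/2]$, and equals $\alpha_1$ on $[\delta_1,\infty)$. It is nondecreasing and $1$-Lipschitz. Set $f(x)=\int_0^{|x|-1}h$. Then $f$ is convex, satisfies (1), and has $\mathcal X=[-1,1]$. The KL inequality holds at $\pm1$ with the inverse of $s\mapsto\int_0^sh$ as desingularizing function, and is immediate elsewhere.

We choose the coefficients in stages. Stage $j$ begins at an index $m_j<k_j$ with $y^{m_j}=\pm(1+\delta_j)$. Start with $m_1=1$, $\beta_1=0$ and $x^0=x^1=1+\delta_1$. By symmetry, we describe a stage with the positive sign.

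Take $\beta_k=0$ for $m_j<k<k_j$. Each gradient step has length at most $\alpha_j$, so

$$x^{k_j}\in[1+\tfrac34\delta_j,\,1+\delta_j].$$

Next take $\beta_{k_j+l}=l/(l+1)$ for $l=0,1,\dots$, until this choice would first give $y^{k_j+l}\le-1-\delta_{j+1}$. At that index, lower the coefficient so that equality holds, and put $m_{j+1}=k_j+l$. This can be done because the nondecreasing map $y\mapsto y-f'(y)$ preserves $[-1-\delta_{j+1},\infty)$, so that $x^{k_j+l}\ge-1-\delta_{j+1}$.

We claim that the stage ends at some $l\le N_j$. Suppose not. The quantities $\mu_l=-l\,d_{k_j+l}$ satisfy

$$\mu_0=0,\qquad\mu_{l+1}=\mu_l+(l+1)f'(y^{k_j+l}).$$

Let $s=\lfloor\sqrt{k_j}\rfloor$. For $l<s$ we have $l(l+5)/4\le k_j$, and induction gives

$$y^{k_j+l}=x^{k_j}-\alpha_j\,\frac{l(l+5)}4\in[1+\delta_j/2,\,1+\delta_j],\qquad\mu_{l+1}=\alpha_j\,\frac{(l+1)(l+2)}2 .$$

Thus $\mu_s\ge\alpha_jk_j/4=\delta_j/16$. Since $f'(y^{k_j+l})\ge-\alpha_{j+1}$ throughout the stage, (11) gives $\mu_l\ge\delta_j/32$ for $s\le l\le N_j$. Hence

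$$x^{k_j}-x^{k_j+N_j}=\sum_{l=1}^{N_j}\frac{\mu_l}l\ge\frac{\delta_j}{32}\log\frac{N_j}s\ge3 .$$

This contradicts $x^{k_j}\le5/4$ and $x^{k_j+N_j}\ge-5/4$, and proves the claim.

By (11), we get $m_{j+1}<k_{j+1}$. Every coefficient used from index $k_j$ to $m_{j+1}$ is at most $N_j/(N_j+1)\le\bar\beta_{k_j}$, so $\beta_k\le\bar\beta_k$ for all $k$. By construction, $\tau_k$ increases by at most one per step. Finally, the points $x^{k_j}$ alternate in sign and $|x^{k_j}|\to1$. ∎

**Corollary 8.** *Fix $n$, $H$, and a nondecreasing sequence $\bar\beta_k\in[0,1]$. Iteration (2) converges for every $f$ satisfying Assumption 1, every starting pair, and every choice $\beta_k\in[0,\bar\beta_k]$ if and only if $\liminf_k\sqrt k\,(1-\bar\beta_k)>0$.*

**Proof.** Sufficiency is Theorem 4. For necessity, apply the function of Theorem 7 to the first coordinate of $H^{1/2}x$. ∎

**Remark.** Theorem 7 applies to $\bar\beta_k=(k-1)/(k+2)$. So although Nesterov's iterates converge, merely lowering his coefficients can destroy convergence. The theorem also shows that the exponent $1/2$ in Theorem 5(b) cannot be increased.

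## 4 Conclusion

For convex objectives, QMME needs neither the KL property nor a bounded optimal set in order to converge with finite length. Among nondecreasing upper bounds on $(1-\beta_k)^{-1}$, convergence is guaranteed exactly by those of order $O(\sqrt k)$.

Our description of finite length is less complete. We do not know whether Theorem 5(b) holds at $r=1/2$, or whether the exponent $2/5$ in Theorem 5(a) is optimal. The iterates converge in both undecided ranges.

## Appendix A. Additional Proofs

We prove Theorem 5. Throughout, (3) holds with $r<1/2$. In case (a) we take $r=2/5$, and in case (b) we renumber so that $\tau_{k+1}-\tau_k\le B$ for all $k$. Proposition 3 and Theorem 4 apply, so $x^k$ is bounded and

$$\mathcal E(a,b)\le a^{2r-1}\Big(aW_a+\sum_{k>a}W_k\Big)\le Ca^{2r-1}. \tag{12}$$

The proof builds a monotone quantity that controls the step lengths, and then compares it with the sides of a coarse polygon of finite length.

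### A.1 A Monotone Substitute for the Squared Gradient

Define $\sigma_1=1$, $\sigma_{k+1}=1+\beta_k\sigma_k$ and $S_k=\sum_{i\le k}\sigma_i$. Induction gives $1\le\sigma_k\le k^r/c$. Put $L_k=6k^{2r}/c^2$, so that $L_k\ge6\sigma_k^2$ and, for $k\ge2$, $L_k\ge6\sigma_k/(1-\beta_{k-1})$. For $L\ge L_k$ and $p\in\mathbb R^n$, let

$$m_k(L,p)=\frac{\varphi(x^k)-\varphi(x^k-Lp)+\frac12\|d_k+\sigma_kp\|^2}{L}-\frac12\|p\|^2 .$$

Convexity of $\varphi$ makes $m_k$ nonincreasing in $L$. The function $m_k(L,\cdot)+\frac14\|\cdot\|^2$ is concave and upper semicontinuous, and it is finite at $0$. Hence $m_k(L_k,\cdot)$ attains its maximum $M_k$ at a unique point $p_k$, and

$$m_k(L_k,p)\le M_k-\tfrac14\|p-p_k\|^2. \tag{13}$$

Set $q_k=d_k+\sigma_kp_k$. Taking $p=0$ in (13) gives $\frac14\|p_k\|^2+\|d_k\|^2/(2L_k)\le M_k$. Therefore

$$\|p_k\|\le2\sqrt{M_k},\qquad\|q_k\|^2\le6L_kM_k. \tag{14}$$

Since $L\ge2\sigma_k^2$, we also have

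$$L\,m_k(L,p)\le\varphi(x^k)-\varphi(x^k-Lp)+\|d_k\|^2\le\Gamma_k(x^k-Lp). \tag{15}$$

In particular, $L_kM_k\le2W_k$.

**Lemma 9.** *The sequence $M_k$ is nonincreasing. Moreover:*

*(i) if $z=x^b-L_bp_b$, then $\Gamma_k(z)\ge(S_b-S_k)M_b$ for all $k\le b$;*

*(ii) $\sum_{k=a+1}^b\|q_k\|^2/\sigma_k\le C\,b\,M_a$ for all $a<b$.*

**Proof.** Let $k\ge2$ and $L\ge L_k$, and let $p$ be such that $z=x^k-Lp$ has $\varphi(z)<\infty$. Write $\beta=\beta_{k-1}$ and $\sigma=\sigma_k$, and set

$$q=d_k+\sigma p,\qquad L'=L+\sigma,\qquad p'=p-q/L',\qquad q'=d_{k-1}+\sigma_{k-1}p'.$$

Then $x^{k-1}-L'p'=z$. We first prove that

$$L'\big(m_k(L,p)-m_{k-1}(L',p')\big)\le-\tfrac12\|q'-\beta q\|^2-\tfrac14(1-\beta)\|q\|^2. \tag{16}$$

Let $h=\varphi(x^k)-\varphi(z)$ and $h'=\varphi(x^{k-1})-\varphi(z)$. Since $g_k\in\partial\varphi(x^k)$, we have $h\le L\langle g_k,p\rangle$ and $h-h'\le\langle g_k,d_k\rangle$. Thus $L'h/L-h'\le\langle g_k,q\rangle$. Also,

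$$-\frac{L'}2\big(\|p\|^2-\|p'\|^2\big)=-\langle p,q\rangle+\frac{\|q\|^2}{2L'},\qquad g_k-p=\beta q'-q+\frac{\sigma-1}{L'}\,q .$$

The second identity uses $g_k=\beta d_{k-1}-d_k$ and $\beta\sigma_{k-1}=\sigma-1$. The left side of (16) is therefore at most

$$\begin{aligned}
&\langle g_k-p,q\rangle+\frac{\|q\|^2}{2L'}+\frac{L'}{2L}\|q\|^2-\frac12\|q'\|^2\\
&\qquad\le-\frac12\|q'-\beta q\|^2-\Big(\frac{1-\beta^2}2-\frac{3\sigma}{2L}\Big)\|q\|^2 .
\end{aligned}$$

As $L\ge6\sigma/(1-\beta)$, this proves (16).

For (i), iterate (16) backward from $(b,L_b,p_b)$. The point $z$ stays fixed, and at index $k$ the first argument equals $L_b+S_b-S_k$. Now apply (15) and $M_b\ge0$.

Next apply (16) at $(L_k,p_k)$. By monotonicity in $L$ and (13),

$$m_{k-1}(L',p')\le M_{k-1}-\tfrac14\|p'-p_{k-1}\|^2 .$$

We also have $q'-q_{k-1}=\sigma_{k-1}(p'-p_{k-1})$, $\sigma_{k-1}^2\le L_k$ and $L'\le2L_k$. It follows that

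$$D_k:=\|q_{k-1}-\beta_{k-1}q_k\|^2+(1-\beta_{k-1})\|q_k\|^2\le8L_k(M_{k-1}-M_k).$$

So $M_k$ is nonincreasing, and

$$\sum_{k=a+1}^bD_k\le Cb^{2r}M_a. \tag{17}$$

*Proof of (ii) in case (b).* Let $\kappa=\min\{1/\tau_1,1/(B+1)\}$. We show that $\sigma_{k+1}\ge\kappa\tau_k$. This is clear for $k=1$, and inductively

$$\sigma_{k+1}\ge1+\kappa(1-1/\tau_k)(\tau_k-B)\ge1+\kappa(\tau_k-1-B)\ge\kappa\tau_k .$$

Hence $\|q_k\|^2/\sigma_k\le D_k/\kappa$, and (17) gives (ii).

*Proof of (ii) in case (a).* We adapt Elliott's proof of Hardy's inequality. Let $v_k=q_k/\sigma_k$ and

$$w_k=q_k-\beta_{k-1}q_{k-1}=\sigma_kv_k-(\sigma_k-1)v_{k-1}.$$

The identity $\|x-\beta y\|^2+(1-\beta^2)\|y\|^2=\|y-\beta x\|^2+(1-\beta^2)\|x\|^2$ gives $\|w_k\|^2\le2D_k$. Since $0\le\sigma_k-1\le\sigma_{k-1}$,

$$\|w_k\|^2+\tfrac14\|v_k\|^2\ge\langle w_k,v_k\rangle\ge\tfrac12\|v_k\|^2+\tfrac12\big(\sigma_k\|v_k\|^2-\sigma_{k-1}\|v_{k-1}\|^2\big).$$

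Summing and using (14) and (17), we get $\sum_{k=a+1}^b\|v_k\|^2\le Cb^{2r}M_a$. By (3) and (17), we also have $\sum_{k=a+1}^b\|q_k\|^2\le Cb^{3r}M_a$. The Cauchy–Schwarz inequality bounds the sum in (ii) by $Cb^{5r/2}M_a=CbM_a$. ∎

### A.2 Approximately Self-Contracted Sequences

**Lemma 10.** *Let $(z_j)$ be a bounded sequence in $\mathbb R^n$, and let $\eta_j>0$ be summable. If*

$$\|z_l-z_m\|\le\|z_j-z_m\|+\eta_j\qquad(j\le l\le m),$$

*then $\sum_j\|z_{j+1}-z_j\|<\infty$.*

**Proof.** We bound the length of every finite initial segment. Scan it backward, keeping its last point. Delete $z_j$ whenever its distance to the next kept point is less than $(4n+1)\eta_j$. The deletions shorten the polygon by at most $2(4n+1)\sum_j\eta_j$. After relabeling, we may therefore assume $\|z_{j+1}-z_j\|\ge(4n+1)\eta_j$.

For $m>j$, the hypothesis gives $\|z_{j+1}-z_j\|\le2\|z_m-z_j\|+\eta_j$. Hence

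$$\|z_m-z_j\|\ge\max\{\tfrac13\|z_{j+1}-z_j\|,\ 2n\eta_j\}.$$

For $j<l<m$ we obtain $\|z_l-z_m\|\le\|z_j-z_m\|+\|z_l-z_j\|/(2n)$. Squaring shows that the unit vectors $e_m=(z_m-z_j)/\|z_m-z_j\|$, $m>j$, have pairwise inner products at least $-1/(2n)$.

By Carathéodory's theorem, each point of their convex hull has squared norm at least

$$\frac{1+1/(2n)}{n+1}-\frac1{2n}=\frac1{2n+2}=:\gamma^2 .$$

Normalizing the point of least norm gives a unit vector $\nu_j$ with $\langle\nu_j,e_m\rangle\ge\gamma$ for all $m>j$.

The function $\omega_j(w)=\min_{m\ge j}\langle w,z_m\rangle$ is nondecreasing in $j$. On $\mathbb B(\nu_j,\gamma/2)$, it satisfies

$$\omega_{j+1}(w)-\omega_j(w)\ge\tfrac\gamma6\|z_{j+1}-z_j\| .$$

For $w\in\mathbb B(0,2)$, its total increase is at most twice the diameter of the sequence. Integrating over $\mathbb B(0,2)$ and summing over $j$ bounds the length by a dimensional constant times this diameter. ∎

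### A.3 Proof of Theorem 5

Let $k_j$ be the first index with $S_{k_j}\ge2^j$. Since $k\le S_k\le Ck^{3/2}$ and $\sigma_k=o(S_k)$,

$$2^{2j/3}/C\le k_j\le2^j,\qquad S_{k_j}=(1+o(1))2^j .$$

In particular, $\eta_j=k_j^{\,r-1/2}$ is nonincreasing and summable.

For $a\le b\le m$, apply (6) with $z=x^m$. By (5), $\Gamma_k(x^m)\ge W_k-W_m\ge0$ for $k\le m$. Lemma 2 and (12) then yield

$$\|x^b-x^m\|\le\|x^a-x^m\|+Ca^{r-1/2}.$$

By Lemma 10,

$$\sum_j\|x^{k_{j+1}}-x^{k_j}\|<\infty. \tag{18}$$

We next compare $M_{k_j}$ with the sides of this polygon. The recursions for $t_k$ and $\sigma_k$ give $\sigma_{k+1}(t_{k+1}-1)-\sigma_k(t_k-1)=t_{k+1}-\sigma_{k+1}$. Therefore

$$\sum_{i\le k}t_i=S_k+\sigma_k(t_k-1)=(1+o(1))S_k,$$

where we used $k^{2r}=o(S_k)$.

For large $j$, apply (6) with $a=k_{j-2}$, $b=k_j$ and $z=x^b-L_bp_b$. By Lemma 9(i), all the terms $\Gamma_k(z)$ are nonnegative. Those with $k_{j-2}<k\le k_{j-1}$ are at least $(1+o(1))2^{j-1}M_b$, and their weights $t_k$ sum to $(1+o(1))2^{j-2}$. Hence

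$$4^jM_{k_j}\le C\big(\|u_a-z\|^2+\eta_{j-2}^2\big).$$

Now $\|u_a-x^a\|\le C\eta_{j-2}$. By (14) and (15), $\|z-x^b\|\le2\sqrt{2L_bW_b}\le C\eta_j$. Thus

$$2^j\sqrt{M_{k_j}}\le C\big(\|x^{k_j}-x^{k_{j-2}}\|+\eta_{j-2}\big),$$

and the right side is summable by (18).

Finally, take $a=k_j$ and $b=k_{j+1}$, and recall that $d_k=q_k-\sigma_kp_k$. By (14), Lemma 9 and the Cauchy–Schwarz inequality,

$$\sum_{k=a+1}^b\|d_k\|\le2S_b\sqrt{M_a}+\sqrt{S_b}\,\Big(\sum_{k=a+1}^b\frac{\|q_k\|^2}{\sigma_k}\Big)^{1/2}\le C\,2^j\sqrt{M_{k_j}} .$$

Summing over $j$ completes the proof. ∎

## Appendix B. Generalization to Composite Optimization

Let $F=f+\psi$, where $\psi$ is proper, closed and convex. Replace the second update in (2) by

$$x^{k+1}=\operatorname*{argmin}_x\ \langle\nabla f(y^k),x\rangle+\tfrac12\|x-y^k\|_H^2+\psi(x).$$

Convergence extends to this setting under a strict majorization, which is obtained by adding any positive multiple of $I$ to $H$. We do not claim finite length here.

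**Theorem 11.** *Suppose that $f$ is convex and differentiable, that (1) holds with $\theta H$ in place of $H$ for some $\theta\in(0,1)$, and that $F$ has a minimizer. If $\beta_k\in[0,1]$ and $\liminf_k\sqrt k\,(1-\beta_k)>0$, then $x^k$ converges to a minimizer of $F$, and $F(x^k)-\min F=o(1/k)$.*

**Proof.** Normalize as in Section 2, and take $\varphi=F-\min F$ and $\mathcal X=\operatorname{argmin}F$. The vector $g_k=y^{k-1}-x^k$ satisfies $g_k-\nabla f(y^{k-1})\in\partial\psi(x^k)$. Convexity and the majorization give

$$\varphi(z)\ge\varphi(x^k)+\langle g_k,z-x^k\rangle-\tfrac\theta2\|g_k\|^2\qquad\text{for all }z. \tag{19}$$

The earlier argument needs three changes.

1. By (19), inequality (4) holds with $\frac{1-\theta}2\|g_{k+1}\|^2$ as its last term. This changes only the constant in (9).
2. Add $\|g_k\|^2$ to $\Gamma_k(z)$. Then (5) follows from (19). Inequality (6) persists, because $\sum_{k=a+1}^bt_k\|g_k\|^2\le C\mathcal E(a,b)$.
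3. Require regular indices to satisfy $\|g_k\|^2\le W_k/4$ as well. The new irregular indices contribute at most $4\sum_k\|g_k\|^2<\infty$ to $T_N$. For a regular index, (19) bounds the left side of (8) below by $W_k/4-W_k/8$, as required.

The remaining steps of Proposition 3, and the proof of Theorem 4(ii), apply unchanged. The rate follows from $kW_k\to0$. ∎
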